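\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RCO}{R_{\mathrm{CO}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Optimal Rate of Cooperative Data Exchange
with Fully Informed Byzantine Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of clients wish to exchange correlated data over a lossless channel on which every transmission is heard identically by all. An unknown subset of them is controlled by an adversary, and each reliable client must recover the data of all reliable clients. We determine the minimum total rate at which randomized interactive protocols achieve this with vanishing error probability, when the adversary sees all the data and may send arbitrary messages. The result holds for every finite memoryless source and every family of possible reliable sets. It is a single-letter formula that contains both the omniscience rate of Csisz\'ar and Narayan and the worst-case sum-rate of Kosut and Tong for fully informed Byzantine sensors. At the same rate, the reliable clients can also agree on the data that they attribute to the other clients. For packets, and more generally for linear sources, the formula is explicit and remains exact when the adversary knows less. For long, randomly distributed packets and $N\ge 2M+2$ clients of which $M$ are unreliable, it reduces to a closed form that is exact with probability approaching $1$ as the number of packets grows.
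\end{abstract}

\section{Introduction}
Suppose that $N$ clients hold overlapping subsets of a set of packets and can broadcast to one another. The \emph{cooperative data exchange problem}~\cite{RSS10} asks for the fewest coded transmissions after which everyone has every packet. With arbitrary correlated observations in place of packets, the problem is known as \emph{communication for omniscience}~\cite{CN04}. In an optimal scheme each message is decoded with the help of the others, so a single false message can corrupt the whole result.

Heidarzadeh and Sprintson~\cite{HS15} introduced \emph{robust recovery}, in which some unknown clients are unreliable and the remaining clients must obtain each other's data. They studied erasures under a transmission schedule fixed in advance, and named compromised clients as one motivation. A compromised client can do more than drop packets, however, and the other clients can do more than follow a fixed schedule. In this work the unreliable clients are \emph{Byzantine}: they collude and send whatever they like. In return, the protocol may be interactive and randomized, and may choose each speaker on the basis of what has been said.

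Lying can raise the cost in a way that silence cannot. Suppose that a packet is held by only two clients, and that they report different versions of it. The others cannot tell which of the two is reliable, so they must obtain both versions. In effect, the adversary has replaced the instance by a harder one. We show that substitutions of this kind account for the entire cost of Byzantine behavior.

\subsection{Related Work}
With reliable clients, the optimal rate was found by Csisz\'ar and Narayan~\cite{CN04}, and was expressed through partitions by Chan and Zheng~\cite{CZ10}. For packets, efficient algorithms are known~\cite{CW14,MPRGR16}, as is a closed form for random instances~\cite{CXW10}. For erasures and fixed schedules, \cite{HS15} gives a linear program (LP) and solves it on random instances, exactly for one unreliable client and approximately for several. Error-correcting schemes for packet exchange appear in~\cite{SWYLF12,YS14,HS16}. Their goal is to identify the true values of packets, which is possible only for packets with enough holders.

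The closest work is that of Kosut and Tong~\cite{KT08}, who found the optimal variable sum-rate of Slepian--Wolf coding with Byzantine sensors. Their model has a single trusted decoder, which polls the sensors and decides when it has heard enough. We borrow two of their ideas: the attack that simulates a false source, and the shrinking list of possible reliable sets. Later work on Byzantine function computation~\cite{ASNP25} also has a trusted decoder; see the survey~\cite{CDS26}. In data exchange every client is a decoder, and any of them may lie about what it has decoded.

Without an adversary, Tyagi and Watanabe~\cite{TW17} attain the omniscience rate for an unknown source by a randomized protocol in which the clients of highest entropy speak first. Their guarantee concerns inputs fixed before the coins are tossed, whereas a Byzantine client can choose its input afterwards. Our rule for choosing the speaker resembles theirs, but it is part of a deterministic protocol, in the spirit of Orlitsky's worst-case protocols for two parties~\cite{O93}. We also use polynomial fingerprints, and the standard device of dispute control~\cite{BH06}, which spreads the cost of a few expensive audits over many blocks.

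\subsection{Our Contributions}
Our main result (Theorem~\ref{thm:main}) is the optimal rate of robust recovery against an adversary that sees all the data. It covers every finite memoryless source and every family of possible reliable sets, and needs neither a trusted client nor a reliable majority. The main new ingredient (Theorem~\ref{thm:promise}) is a deterministic protocol that exchanges any input from a given set. Up to a lower-order term, its length is the largest omniscience rate of a distribution on that set.

For linear sources, including packets, we identify the worst attack and show that it needs no knowledge of the data (Theorem~\ref{thm:linear}). For randomly distributed packets with $M$ unreliable clients, we give a closed form that is asymptotically correct for $N\ge 2M+1$, and exact with high probability for $N\ge 2M+2$ (Theorem~\ref{thm:random}).

All rates refer to the limit of long data, and all clients are assumed to hear the same transmissions. We make no claim of computational efficiency.

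\section{Problem Setup and Definitions}
Let $[N]=\{1,\dots,N\}$ be the set of clients. Let $Z=(Z_1,\dots,Z_N)$ have a known distribution $p$ on a product $\cZ_1\times\dots\times\cZ_N$ of finite sets. There are $n$ independent samples of $Z$, and client $i$ observes their $i$th coordinates $Z_i^n$. For $A\subseteq[N]$, a subscript $A$ denotes the restriction, or the marginal, to the coordinates in $A$. Logarithms are binary.

The source is \emph{linear} if the $\cZ_i$ are vector spaces over a finite field and $Z$ is uniform on a subspace $\cC$ of their product. A \emph{packet instance} is the linear source in which $X$ is a set of $K$ independent uniform symbols and client $i$ holds a subset $X_i\subseteq X$, with $\bigcup_i X_i=X$. Here $n$ is the packet length, and we express entropies and rates in packets. In the \emph{random packet distribution} with parameter $0<\alpha<1$, the packets choose their sets of holders independently. Each set contains each client independently with probability $\alpha$, conditioned on being nonempty.

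A \emph{protocol} is a finite binary tree. Each internal node belongs to a client. That client broadcasts one bit, drawn from a distribution that depends on the node and on its own observation, and everyone moves to the corresponding child. At a leaf, each client uses its observation to output an estimate of $(Z_1^n,\dots,Z_N^n)$. The \emph{length} of the protocol is the depth of the tree. Thus the transmissions of unreliable clients are counted as well.

The set $G$ of reliable clients is an unknown member of a known nonempty family $\cG$ of subsets of $[N]$, each of size at least two. In an \emph{attack}, the bits of the clients outside $G$ are arbitrary random functions of all the observations and of the earlier bits. Silence is read as the bit $0$. By ``$M$ unreliable clients'' we mean that $\cG$ consists of all sets of size $N-M$. This also covers fewer than $M$ faults, since following the protocol is one possible attack.

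\begin{definition}
A protocol achieves \emph{robust recovery} with error $\epsilon$ if, for every $G\in\cG$ and every attack, with probability at least $1-\epsilon$ every $i\in G$ estimates $Z_j^n$ correctly for every $j\in G$. It does so \emph{with agreement} if, on the same event, all clients in $G$ output the same $N$-tuple.
\end{definition}

As in~\cite{KT08}, estimates are labeled by their owners, and a client need not know which owners are reliable. Robust recovery with agreement is the \emph{interactive consistency} of Pease, Shostak and Lamport~\cite{PSL80}.

\begin{definition}
The \emph{optimal rate} $R^*$ is the infimum of $\limsup_{n}(\text{length}/n)$ over sequences of protocols that achieve robust recovery with error tending to $0$.
\end{definition}

\begin{definition}
For a nonempty $\cF\subseteq\cG$, let $\Gamma_\cF$ be the graph on $\bigcup_{G\in\cF}G$ in which two clients are adjacent if some member of $\cF$ contains both. Let $\cU(\cF)$ be the collection of vertex sets of its connected components. Let $\cQ(\cF)$ be the set of distributions $q$ on $\cZ_1\times\dots\times\cZ_N$ with $q_G=p_G$ for all $G\in\cF$.
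\end{definition}

\section{Main Results}
For a distribution $q$ of random variables $(Y_i)_{i\in U}$ with $|U|\ge2$, define
\begin{equation}\label{eq:rco}
\RCO(q)=\max_{\cP}\ \frac{1}{|\cP|-1}\sum_{C\in\cP}H(Y_U\mid Y_C),
\end{equation}
where $\cP$ ranges over the partitions of $U$ into at least two parts. The partition $\{\{i\},U\setminus\{i\}\}$ and the subadditivity of entropy give
\begin{equation}\label{eq:basic}
H(Y_U\mid Y_i)\le \RCO(q)\le H(Y_U),\qquad i\in U.
\end{equation}
The case without unreliable clients is classical.

\begin{theorem}[\cite{CN04,CZ10}]\label{thm:CN}
If $\cG=\{[N]\}$, then $R^*=\RCO(p)$.
\end{theorem}

Now let $q\in\cQ(\cF)$. Whichever member of $\cF$ is the reliable set, the other clients can replace their data so that the joint distribution becomes $q$, and then follow the protocol. The protocol must therefore serve all members of $\cF$ at once on the source $q$. The next theorem says that no other attack forces a higher rate.

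\begin{theorem}[Optimal Rate]\label{thm:main}
For every finite source $p$ and every family $\cG$,
\begin{equation}\label{eq:main}
R^*=\max_{\emptyset\ne\cF\subseteq\cG}\ \max_{q\in\cQ(\cF)}\ \sum_{U\in\cU(\cF)}\RCO(q_U).
\end{equation}
Moreover, this rate can be achieved with agreement.
\end{theorem}
\begin{proof}See Section~\ref{sec:main}.\end{proof}

For $\cG=\{[N]\}$ this is Theorem~\ref{thm:CN}. If some client has no data and belongs to every $G$, then $\Gamma_\cF$ is connected and~\eqref{eq:basic} gives $\RCO(q_U)=H(q_U)$. In that case~\eqref{eq:main} becomes the worst-case sum-rate of Kosut and Tong for fully informed traitors~\cite[Eqs.~(9)--(10)]{KT08}.

In general, the worst $q$ need not have maximum entropy. Let $Z_1,Z_2$ be uniform bits and $D_3,D_4$ be Bernoulli$(\theta)$ bits, all independent. Put $Z_i=Z_1\oplus Z_2\oplus D_i$ for $i=3,4$, and let $\cF=\{\{1,2,3\},\{1,2,4\}\}$. Then $p$ itself has the largest entropy in $\cQ(\cF)$. For small $\theta>0$ the best partition is $\{\{1\},\{2\},\{3,4\}\}$, with value $\frac12\bigl(3+3H(D_3,D_4)-H(D_3\oplus D_4)\bigr)$. A slight positive correlation between $D_3$ and $D_4$ lowers the first entropy to second order and the second entropy to first order. It therefore increases $\RCO$.

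The difficulty in achieving~\eqref{eq:main} is that the right division of the rate among the clients depends on $q$, and the adversary need not choose $q$ before the protocol starts. We avoid having to learn $q$ by using a protocol that never fails on a plausible input. For a nonempty subset $S$ of a product $\cY_1\times\dots\times\cY_N$ of finite sets, define
\[
\Phi(S)=\max\{\RCO(\mu):\ \mu\text{ is a distribution on }S\}.
\]

\begin{theorem}[Exchange under a Promise]\label{thm:promise}
Let $N\ge2$, $\lambda\ge2$ and $|S|\le2^\lambda$. There is a deterministic protocol of length at most
\[
\Phi(S)+O\bigl(\sqrt{\lambda\log\lambda}\bigr)
\]
in which, for every $y\in S$, all clients output $y$ when each client $i$ follows the protocol with input $y_i$. The implied constant depends only on $N$.
\end{theorem}
\begin{proof}See Section~\ref{sec:promise}.\end{proof}

For linear sources the inner maximum in~\eqref{eq:main} can be solved. Let $\cC_G$ be the projection of $\cC$ to $G$, and let $q^\cF$ be uniform on the subspace
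\[
\cC(\cF)=\{z:\ z_G\in\cC_G\text{ for all }G\in\cF\}.
\]

\begin{theorem}[Linear Sources]\label{thm:linear}
For a linear source and any family $\cG$,
\[
R^*=\max_{\emptyset\ne\cF\subseteq\cG}\ \sum_{U\in\cU(\cF)}\RCO(q^\cF_U).
\]
The optimal rate is the same if the unreliable clients can only add to their observations a jointly chosen noise, independent of the source, and then follow the protocol.

For a packet instance, $q^\cF_U$ is the following \emph{split instance}. A packet whose holders in $U$ form the set $E$ is replaced by independent packets, one for each connected component of the induced graph $\Gamma_\cF[E]$. Each new packet is held by the clients of its component.
\end{theorem}
\begin{proof}See Section~\ref{sec:linear}.\end{proof}

Finally, consider the random packet distribution with $M$ unreliable clients. Put $L=N-M$ and $\beta=1-\alpha$, and define
\[
F(m)=\frac{L+m}{L+m-1}\left(\beta+\beta^{L-m}-2\beta^{L}\right).
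\]
For disjoint $A,B\subseteq[N]$, let $K_{A,B}$ be the number of packets that have a holder in $A$, a holder in $B$, and no holder outside $A\cup B$. Define
\begin{align*}
R_1&=\max_{|G|=L}\ \frac1{L-1}\sum_{i\in G}\Bigl|\Bigl(\bigcup_{j\in G}X_j\Bigr)\setminus X_i\Bigr|,\\
R_2&=\frac1{N-1}\sum_{i=1}^N|X\setminus X_i|+\frac N{N-1}\max_{\substack{|A|=|B|=M\\ A\cap B=\emptyset}}K_{A,B}.
\end{align*}

\begin{theorem}[Closed Form]\label{thm:random}
Fix $0<\alpha<1$, $M\ge0$ and $N\ge\max\{2,2M+1\}$. Under the random packet distribution, as $K\to\infty$,
\[
\frac{R^*}{K}\longrightarrow\frac{\max\{F(0),F(M)\}}{1-\beta^N}\qquad\text{in probability}.
\]
If $N\ge2M+2$, then $R^*=\max\{R_1,R_2\}$ with probability approaching $1$.
\end{theorem}
\begin{proof}See Section~\ref{sec:random}.\end{proof}

Thus only two attacks matter. The unreliable clients either all withdraw, which costs $R_1$, or all contradict the same $M$ reliable clients, which costs $R_2$. For fixed $N$ and $M\ge1$, the second attack is worse when $\alpha$ is small, since $F(m)\sim(L+m)\alpha$ as $\alpha\to0$.

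On the other hand, fix $\alpha$ and $0<\gamma<\frac12$, and let $M=\lfloor\gamma N\rfloor$. Then
\[
F(0)-F(M)=\frac{\beta M}{(L-1)(N-1)}-O(\beta^{N-2M}),
\]
which is positive for large $N$. For such $N$ we have $R^*=R_1$ with probability approaching $1$ as $K\to\infty$. This is the rate needed in the worst case even if the reliable set is announced in advance. By~\cite[Theorem~3 and Lemma~5]{HS15}, the value of the fixed-schedule LP is asymptotic to $\frac NL F(0)K/(1-\beta^N)$. So in this regime an adaptive schedule withstands arbitrary lies with a fraction $1-M/N$ of the transmissions that a fixed schedule needs for erasures.

We leave two cases open. For a nonlinear source and an adversary that sees only part of the data, we prove only that~\eqref{eq:main} is an upper bound. Our model also excludes clients that deliver different messages to different receivers.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
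Let $\Psi$ be the right-hand side of~\eqref{eq:main}. Lemma~\ref{lem:converse} proves the lower bound. We then build a protocol from Theorem~\ref{thm:promise}, and bound its length and its error in Lemmas~\ref{lem:length} and~\ref{lem:error}.

\begin{lemma}\label{lem:converse}
$R^*\ge\Psi$.
\end{lemma}
\begin{proof}
Fix $\cF$ and $q\in\cQ(\cF)$. Replace $q$ by the product of its marginals on the sets $U\in\cU(\cF)$ and on the set of remaining clients. Every $G\in\cF$ lies within one component, so the new $q$ is in $\cQ(\cF)$. It gives the same sum in~\eqref{eq:main}.

Take a protocol with error $\epsilon$. Let $Y=(Y_1,\dots,Y_N)$ consist of $n$ independent samples from $q$. Let $\Pi$ be the transcript when all clients follow the protocol on $Y$, and let $r_i$ be the expected number of bits sent by client $i$.

For each $G\in\cF$, this execution is an attack with reliable set $G$. Indeed, since $q_G=p_G$, the adversary can set $Y_G=Z_G^n$ and draw the rest of $Y$ from its conditional distribution. By Fano's inequality, for all adjacent $i,j$ in $\Gamma_\cF$,
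\[
H(Y_j\mid Y_i,\Pi)\le \xi:=1+\epsilon n\max_k\log|\cZ_k|.
\]
The chain rule along a spanning tree of a component $U$, rooted at any $i\in U$, now gives $H(Y_U\mid Y_i,\Pi)\le N\xi$.

Let $\cP$ be a partition of $U$ with at least two parts, let $C\in\cP$, and put $B=U\setminus C$. Since $Y_U$ is independent of the other coordinates,
\[
H(Y_U\mid Y_C)=H(Y_B\mid Y_{[N]\setminus B})\le I(Y_B;\Pi\mid Y_{[N]\setminus B})+N\xi\le\sum_{i\in B}r_i+N\xi.
\]
For the last step, expand the mutual information bit by bit. The earlier bits determine the speaker. A bit contributes nothing if its speaker is outside $B$, and at most $1$ otherwise.

Each $i\in U$ lies outside exactly $|\cP|-1$ parts. Summing over $C$ and maximizing over $\cP$ therefore gives $n\RCO(q_U)\le\sum_{i\in U}r_i+2N\xi$. The lemma follows by summing over $U$, since $\sum_i r_i$ is at most the length, and $\xi=o(n)$ when $\epsilon\to0$.
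\end{proof}

We now describe the protocol, for large $n$. Divide the samples into $b=\lfloor n/\ell\rfloor$ blocks of length $\ell=\lfloor\sqrt n\rfloor$. The fewer than $\ell$ remaining samples are broadcast uncoded. Put $\delta=\ell^{-1/3}$. Call an element of $\cZ_G^\ell$ \emph{typical} if its empirical distribution differs from $p_G$ by at most $\delta$ in every entry.

The clients keep a public list $\cF$, initially equal to $\cG$. For $U\in\cU(\cF)$ let
\[
S(U)=\{y\in\cZ_U^\ell:\ y_G\text{ is typical for every }G\in\cF\text{ with }G\subseteq U\}.
\]
This set is nonempty for large $\ell$, because a sample from the source belongs to it with positive probability. Encode the elements of $\cZ_U^\ell$ injectively as polynomials of degree less than $N\ell$ over the field with $2^{\lceil2\log n\rceil}$ elements. A \emph{seed} is a field element, and the \emph{fingerprint} of $y$ at a seed is the value of its polynomial there.

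The blocks are processed in order, as follows.
\begin{itemize}
\item[(i)] \emph{Exchange.} For each $U\in\cU(\cF)$, the clients in $U$ run the protocol of Theorem~\ref{thm:promise} for $S(U)$. Each $i\in U$ obtains a guess $y^{(i)}\in\cZ_U^\ell$, and overwrites its $i$th coordinate with its own data.
\item[(ii)] \emph{Check.} Each of these clients broadcasts a fresh uniform seed and the fingerprint of its guess at that seed. Afterwards, each broadcasts one bit. It \emph{objects} if its own guess disagrees with some seed and fingerprint sent from its component.
\item[(iii)] \emph{Accept.} If nobody objects, each $i\in U$ outputs $y^{(i)}$ for this block, with a fixed default value for the clients outside $U$.
\item[(iv)] \emph{Audit.} Otherwise, every client $i$ broadcasts its block uncoded. Call the received value $w_i$, reading an invalid encoding as the default value. Everyone outputs $w$. Client $i$ is \emph{exposed} if some bit that it sent in (i) or (ii) is not the one prescribed by the input $w_i$, the preceding transcript and the seed that it announced. Delete from $\cF$ every $G$ that contains an exposed client, and every $G$ for which $w_G$ is not typical. If $\cF$ becomes empty, stop.
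\end{itemize}
The list depends only on the transcript, so these rules define a protocol.

\begin{lemma}\label{lem:length}
The length of the protocol is at most $n\Psi+o(n)$.
\end{lemma}
\begin{proof}
We first show that every audit shortens the list, on every branch of the tree. Suppose that a client in $U$ objected and that no $G\subseteq U$ was deleted. Then $w_U\in S(U)$, and no client in $U$ is exposed. The messages sent from $U$ are therefore those of a faithful execution on the input $w_U$. By Theorem~\ref{thm:promise}, all guesses in that execution equal $w_U$. Hence nobody in $U$ objects, whatever the seeds are, which is a contradiction. So there are at most $|\cG|$ audits, of total length $O(\ell)$. The checks have total length $O(b\log n)$.

It remains to bound the exchanges. Let $\Psi_\delta$ be the right-hand side of~\eqref{eq:main} with each constraint $q_G=p_G$ relaxed to $\|q_G-p_G\|_\infty\le\delta$. By compactness and the continuity of $\RCO$, we have $\Psi_\delta\to\Psi$ as $\delta\to0$.

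Fix a list $\cF$ and $U\in\cU(\cF)$. Let $Y$ have a distribution that attains $\Phi(S(U))$. Write $Y(t)$ for its $t$th sample, and put $\bar Y=Y(\tau)$, where $\tau$ is uniform on $[\ell]$ and independent of $Y$. For $C\subseteq U$,
\[
H(Y\mid Y_C)\le\sum_{t=1}^\ell H(Y(t)\mid Y_C(t))\le\ell\,H(\bar Y\mid\bar Y_C).
\]
Thus $\Phi(S(U))\le\ell\RCO(q_U)$, where $q_U$ is the distribution of $\bar Y$. This is the expected empirical distribution of $Y$. Its marginal on each $G\in\cF$ with $G\subseteq U$ is therefore within $\delta$ of $p_G$. The product of the $q_U$, extended arbitrarily to the remaining clients, is feasible for $\Psi_\delta$. Hence $\sum_U\Phi(S(U))\le\ell\Psi_\delta$. The exchanges have total length at most $n\Psi_\delta+O(b\sqrt{\ell\log\ell})=n\Psi+o(n)$.
\end{proof}

\begin{lemma}\label{lem:error}
The protocol achieves robust recovery with agreement, with error tending to $0$.
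\end{lemma}
\begin{proof}
Let $G$ be the reliable set. By Hoeffding's inequality, some block of $Z_G^n$ is atypical with probability at most $2b|\cZ_G|e^{-2\ell\delta^2}=o(1)$. A reliable client is never exposed. So outside this event $G$ stays in the list, and its clients always lie in a common component.

For $i,j\in G$, the guesses $y^{(i)}$ and $y^{(j)}$ are fixed before $j$ draws its seed. If they differ, their fingerprints at that seed coincide with probability at most $N\ell/n^2$. The probability of such a coincidence, over all pairs and blocks, is at most $N^3/n$.

Suppose that neither bad event occurs. In an accepted block, all reliable clients have the same guess. For $j\in G$, the $j$th coordinate of this guess is correct, because client $j$ placed its own data there. In an audited block, all reliable clients output $w$, and $w_G$ is correct.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:promise}}\label{sec:promise}
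For nonempty $A\subseteq[N]$, an \emph{$A$-fiber} of $S$ is a nonempty set of the form $\{y\in S:y_A=z\}$. A $\{j\}$-fiber is thus the set of inputs that client $j$ considers possible. Let $\pi_j(S)$ be the projection of $S$ to $\cY_j$.

The proof rests on two lemmas. The first says that a client with small fibers can send $\Delta$ bits that reduce an upper bound on $\Phi$ by almost $\Delta$, whatever their value. The second says that the client with the largest projection has few large fibers.

\begin{lemma}\label{lem:hash}
Let $|S|\le2^\lambda$ and $\Phi(S)\le R$, and let $\Delta\le\lambda$ be a positive integer. Suppose that every $\{j\}$-fiber of $S$ has at most $2^{R-\Delta}$ elements. Then there is a map $f:\cY_j\to\{0,1\}^\Delta$ such that every nonempty set $S_c=\{y\in S:f(y_j)=c\}$ satisfies
\[
\Phi(S_c)\le R-\Delta+\eta.
\]
Here $\eta$ depends only on $N$ and $\lambda$, and $\eta=O(\log\lambda)$ for fixed $N$.
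\end{lemma}
\begin{proof}
\emph{Step 1: an entropy inequality.} Let $\cP$ be a partition of $[N]$ into $k\ge2$ parts, and let $C_0$ be the part containing $j$. For $\cJ\subseteq\cP\setminus\{C_0\}$, let $\cA(\cP,\cJ)$ be the family of $k$ sets obtained from $\cP$ by adding $j$ to every part in $\cJ$. We claim that every random variable $Y$ with values in $S$ satisfies
\begin{equation}\label{eq:step1}
\sum_{A\in\cA(\cP,\cJ)}H(Y\mid Y_A)\le(k-1)R-|\cJ|\Delta.
\end{equation}
If $A\cap B=\{j\}$, then submodularity and the bound on the fibers give
\[
H(Y\mid Y_A)+H(Y\mid Y_B)\le H(Y\mid Y_{A\cup B})+H(Y\mid Y_j)\le H(Y\mid Y_{A\cup B})+R-\Delta.
\]
Apply this $|\cJ|$ times to merge all the sets containing $j$. What remains is a sum over a partition with $k-|\cJ|$ parts. It is at most $(k-|\cJ|-1)R$, because $\Phi(S)\le R$; if only one part remains, the sum is zero. This proves~\eqref{eq:step1}.

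\emph{Step 2: a pointwise inequality.} Call $\phi:S\to(0,1]$ an \emph{$A$-kernel} if its sum over each $A$-fiber is at most $1$. By Gibbs' inequality, every $A$-kernel and every $Y$ with values in $S$ satisfy
\begin{equation}\label{eq:gibbs}
H(Y\mid Y_A)\le\E[-\log\phi(Y)].
\end{equation}
Fix $(\cP,\cJ)$ and consider the following zero-sum game. The maximizer chooses a distribution $\mu$ on $S$. The minimizer chooses, for each $A\in\cA(\cP,\cJ)$, an $A$-kernel $\phi_A$ with all values at least $1/(2|S|)$. The payoff is $\sum_A\E_\mu[-\log\phi_A(Y)]$. Both strategy sets are compact and convex. The payoff is continuous, linear in $\mu$, and convex in the kernels.

Against a given $\mu$, the minimizer can play $\phi_A(y)=\frac12\mu(y\mid y_A)+\frac1{2|S|}$, where the conditional probability is taken to be $0$ on fibers of probability zero. The payoff then exceeds the left-hand side of~\eqref{eq:step1} by at most $k$. By the minimax theorem~\cite{S58}, a single choice of kernels has payoff at most $(k-1)R-|\cJ|\Delta+k$ against every $\mu$, and in particular against every point mass.

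Let $W$ be the number of pairs $(\cP,\cJ)$, which depends only on $N$. From now on, let $\phi_A$ be the average of the $A$-kernels so obtained, over the pairs with $A\in\cA(\cP,\cJ)$. It is an $A$-kernel, and it is at least $1/W$ times each of the averaged kernels. Hence, for all $(\cP,\cJ)$ and all $y\in S$,
\begin{equation}\label{eq:step2}
\sum_{A\in\cA(\cP,\cJ)}-\log\phi_A(y)\le(k-1)R-|\cJ|\Delta+k(1+\log W).
\end{equation}

\emph{Step 3: the choice of $f$.} For each nonempty $C$ not containing $j$, put
\[
\psi_C(y)=\min\{2^\Delta\phi_C(y),\ \phi_{C\cup\{j\}}(y)\}.
\]
Both kernels are defined, as the partition $\{C,[N]\setminus C\}$ shows. Fix a $C$-fiber, and let $a_u$ be the sum of $\psi_C$ over its elements with $y_j=u$. The first term of the minimum gives $\sum_ua_u\le2^\Delta$, and the second gives $a_u\le1$.

Choose the values of $f$ independently and uniformly. For fixed $c$, the sum $\sigma=\sum_{u:f(u)=c}a_u$ has independent terms in $[0,1]$ and mean at most $1$. Since $2^a\le1+a$ on $[0,1]$, we have $\E[2^\sigma]\le e$. With $\Lambda=N+2\lambda+2$, Markov's inequality gives $\Pr[\sigma>\Lambda]\le e2^{-\Lambda}$. There are at most $2^N|S|2^\Delta\le2^{\Lambda-2}$ choices of $C$, the fiber and $c$. Since $e<4$, some $f$ has $\sigma\le\Lambda$ for all of them. For this $f$, the function $\psi_C/\Lambda$ is a $C$-kernel on every $S_c$.

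\emph{Step 4: conclusion.} Fix $\cP$ and $y\in S$. Let $\cJ$ consist of the parts $C\ne C_0$ for which $\psi_C(y)=\phi_{C\cup\{j\}}(y)$. Each of the other $k-1-|\cJ|$ parts $C\ne C_0$ has $\psi_C(y)=2^\Delta\phi_C(y)$. So~\eqref{eq:step2} gives
\[
-\log\phi_{C_0}(y)-\sum_{C\in\cP\setminus\{C_0\}}\log\psi_C(y)\le(k-1)(R-\Delta)+k(1+\log W).
\]
Now let $Y$ take values in $S_c$. Apply~\eqref{eq:gibbs} on $S_c$ to the kernels $\phi_{C_0}$ and $\psi_C/\Lambda$, and divide by $k-1$. This gives
\[
\frac1{k-1}\sum_{C\in\cP}H(Y\mid Y_C)\le R-\Delta+2(1+\log W)+\log\Lambda.
\]
The lemma follows with $\eta=2(1+\log W)+\log\Lambda$.
\end{proof}

\begin{lemma}\label{lem:heavy}
Let $\Phi(S)\le R$ and $R\ge2N\Delta$, and let $j$ maximize $|\pi_j(S)|$. Then at most $2^{-\Delta}|\pi_j(S)|$ of the $\{j\}$-fibers have more than $2^{R-\Delta}$ elements.
\end{lemma}
\begin{proof}
Let $Y$ be uniform on $S$. For every $i$ we have $H(Y\mid Y_i)\ge\log|S|-\log|\pi_j(S)|$. The partition into singletons gives $\sum_iH(Y\mid Y_i)\le(N-1)R$. Hence $|S|\le|\pi_j(S)|\,2^{R-R/N}\le|\pi_j(S)|\,2^{R-2\Delta}$. Dividing by $2^{R-\Delta}$ proves the claim.
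\end{proof}

Put $\Delta=\lceil\sqrt{\lambda\log\lambda}\rceil$. We may assume that $2\eta\le\Delta\le\lambda$. Otherwise $\lambda$ is bounded in terms of $N$, and each client can simply name its element of $\pi_i(S)$.

The protocol maintains a public set $S'\subseteq S$ and a number $R\ge\Phi(S')$. Initially $S'=S$ and $R=\Phi(S)$. While $R\ge2N\Delta$, let $j$ be the first client that maximizes $|\pi_j(S')|$. Call $u\in\cY_j$ \emph{heavy} if more than $2^{R-\Delta}$ elements of $S'$ have $j$th coordinate $u$, and \emph{light} otherwise. Then perform the following step.
\begin{itemize}
\item[(i)] Client $j$ announces, with one bit, whether its input is heavy. The elements of $S'$ inconsistent with this bit are removed, which cannot increase $\Phi(S')$.
\item[(ii)] If the input is light, Lemma~\ref{lem:hash} now applies to $S'$. Client $j$ sends $f(y_j)$, the inconsistent elements of $S'$ are removed, and $R$ is decreased by $\Delta-\eta$.
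\end{itemize}
If $S'$ ever becomes empty, the protocol stops with arbitrary outputs. In a faithful execution on $y\in S$, the element $y$ is never removed.

Once $R<2N\Delta$, the protocol finishes as follows. Applying~\eqref{eq:basic} to the uniform distribution on a fiber shows that, for every client $k$, each $\{k\}$-fiber of $S'$ has at most $2^R$ elements. Join two distinct values $u,u'\in\cY_i$ if there are $y,y'\in S'$ that agree in some coordinate and have $y_i=u$ and $y'_i=u'$. This graph has maximum degree at most $N4^R$, so it has a proper coloring with at most $N4^R+1$ colors. Each client sends the color of its input. Client $k$ outputs an element of $S'$ that has the announced colors and agrees with its own input, if there is one. There cannot be two such elements, since in a coordinate where they differed their values would be adjacent. So every client outputs $y$ in a faithful execution on $y\in S$.

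We now bound the length of an arbitrary branch. The quantity $\sum_i\log|\pi_i(S')|$ starts at no more than $N\lambda$, never increases, and is nonnegative while $S'\neq\emptyset$. By Lemma~\ref{lem:heavy}, each heavy step lowers it by at least $\Delta$. So the heavy steps use at most $N\lambda/\Delta+1$ bits.

Suppose that there are $t$ light steps. Since $R$ remains nonnegative, $t(\Delta-\eta)\le\Phi(S)$. Also $\Phi(S)\le\lambda$ by~\eqref{eq:basic}, so $t\le2\lambda/\Delta$. The light steps therefore use at most
\[
t(\Delta+1)\le\Phi(S)+\frac{2\lambda(\eta+1)}{\Delta}
\]
bits. The colors use $O(\Delta)$ bits. By the choice of $\Delta$, the total is at most $\Phi(S)+O(\sqrt{\lambda\log\lambda})$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:linear}}\label{sec:linear}
Fix $\cF$. Since $\cC\subseteq\cC(\cF)$, the projection of $\cC(\cF)$ to any $G\in\cF$ is exactly $\cC_G$. Hence $q^\cF\in\cQ(\cF)$.

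Every $q\in\cQ(\cF)$ is supported on $\cC(\cF)$. Let $C\subseteq U\in\cU(\cF)$. The projection $\cC(\cF)_U$ is a subspace, so all its $C$-fibers have the same size. The logarithm of this size bounds $H(Y_U\mid Y_C)$ under $q$, and equals it under $q^\cF$. So $q^\cF$ maximizes all the terms of~\eqref{eq:rco} simultaneously, and the formula follows from Theorem~\ref{thm:main}.

Each constraint defining $\cC(\cF)$ involves a single component, so $q^\cF$ already has the product form used in Lemma~\ref{lem:converse}. That proof needs only that the adversary can produce $q^\cF$ for each reliable set $G\in\cF$. To do so, it adds to each sample an independent vector $D$ that is uniform on $\{d\in\cC(\cF):d_G=0\}$. Given $Z$, the vector $Z+D$ is uniform on the $G$-fiber of $\cC(\cF)$ over $Z_G$. Since $Z_G$ is uniform on $\cC_G$, the distribution of $Z+D$ is $q^\cF$. Thus the lower bound holds against these restricted attacks.

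For a packet instance, $z_G\in\cC_G$ says that all copies of each packet within $G$ are equal. So $\cC(\cF)$ is defined by the equality of copies along the edges of $\Gamma_\cF$. The uniform distribution on this subspace, restricted to $U$, is the split instance.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:random}}\label{sec:random}
Since $N\ge2M+1$, any two sets of size $L$ intersect. For every $\cF$, the graph $\Gamma=\Gamma_\cF$ is therefore connected. Its vertex set $U$ has size $\nu=L+m$, where $0\le m\le M\le L-1$. Every vertex lies in a clique of size $L$, and so is nonadjacent to at most $m$ other vertices. Call $\Gamma$ a \emph{double clique} if it is the union of two cliques of size $L$, which coincide when $m=0$.

By Theorem~\ref{thm:linear}, $R^*$ is the maximum of finitely many quantities $V(\cF,\cP)$, where $V(\cF,\cP)$ is the value of the partition $\cP$ of $U$ in~\eqref{eq:rco} for the split instance. In that instance, $H(Y_U\mid Y_C)$ is the number of packets with no holder in $C$.

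Let $E$ contain each vertex of $\Gamma$ independently with probability $\alpha$. Let $g(C)$ be the expected number of components of $\Gamma[E]$ disjoint from $C$. By the law of large numbers,
\begin{equation}\label{eq:lln}
\frac{V(\cF,\cP)}K\longrightarrow\frac{v(\cF,\cP)}{1-\beta^N},
\qquad\text{where}\quad v(\cF,\cP)=\frac1{|\cP|-1}\sum_{C\in\cP}g(C).
\end{equation}
The factor $1/(1-\beta^N)$ comes from conditioning each packet to have a holder. The next three lemmas maximize $v$.

Order the vertices so that those in $C$ come first, and let $d_i$ be the number of earlier neighbors of the $i$th vertex. The first vertex of a component of $\Gamma[E]$ has no earlier neighbor in $E$. Therefore
\begin{equation}\label{eq:order}
g(C)\le\alpha\sum_{i=|C|+1}^{\nu}\beta^{d_i},\qquad\text{and}\qquad d_i\ge i-1-m.
\end{equation}
For $0\le s\le L$, put
\[
T(s)=\alpha\sum_{d=L-s}^{L-1}\beta^d=\beta^{L-s}-\beta^L.
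\]
The average $T(s)/s$ is strictly increasing in $s\ge1$.

\begin{lemma}\label{lem:comp}
$g(\emptyset)\le T(L)+T(m)$, with equality if and only if $\Gamma$ is a double clique.
\end{lemma}
\begin{proof}
List a clique $G$ of size $L$ first. Then $d_i=i-1$ for $i\le L$, and~\eqref{eq:order} gives the bound.

Suppose that equality holds and $m\ge1$. Any vertex $x\notin G$ can be put in position $L+1$, and must then have $d_{L+1}=L-m$. So $x$ has $m$ non-neighbors in $G$, and no others. Its closed neighborhood $G'$ thus has exactly $L$ vertices and includes all vertices outside $G$. Since $x$ lies in a clique of size $L$, the set $G'$ is that clique. The closed neighborhood of any other vertex outside $G$ also has size $L$ and contains $G'$, so it equals $G'$. Hence $\Gamma$ is the union of the cliques $G$ and $G'$.

Conversely, let $\Gamma$ be the union of two cliques $G$ and $G'$ of size $L$. A nonempty $E$ induces two components if it avoids $G\cap G'$ and meets both $G\setminus G'$ and $G'\setminus G$. Otherwise it induces one. So
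\[
g(\emptyset)=1-\beta^{L+m}+\beta^{L-m}(1-\beta^m)^2=T(L)+T(m).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:part}
$v(\cF,\cP)\le F(m)$. Equality holds if $\Gamma$ is a double clique and $\cP$ is the partition into singletons. For $m\le L-2$, it holds only in that case.
\end{lemma}
\begin{proof}
Put $\rho=(T(L-1)+T(m))/(\nu-1)$, so that $F(m)=\nu\rho$. If $m\ge1$, then $\rho$ is a weighted average of $T(m)/m$ and $T(L-1)/(L-1)$, and so
\begin{equation}\label{eq:rho}
\frac{T(m)}m\le\rho\le\frac{T(L-1)}{L-1}.
\end{equation}
The second inequality is strict for $1\le m\le L-2$, and holds with equality for $m=0$. We claim that every set $C$ of size $c$, with $1\le c<\nu$, satisfies
\begin{equation}\label{eq:claim}
g(C)\le(\nu-c)\rho.
\end{equation}

First let $c\le L$. With probability $1-\beta^c$, some component of $\Gamma[E]$ meets $C$. Since $T(L)=\alpha+T(L-1)$, Lemma~\ref{lem:comp} gives
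\[
g(C)\le g(\emptyset)-(1-\beta^c)\le(\nu-1)\rho-(\beta-\beta^c).
\]
Moreover,
\[
\beta-\beta^c=\alpha\sum_{d=1}^{c-1}\beta^d\ge(c-1)\frac{T(L-1)}{L-1}\ge(c-1)\rho.
\]
This proves~\eqref{eq:claim} for $c\le L$. In the last display, the first inequality is strict for $2\le c<L$. For $c=L$ we have $m\ge1$, and the second inequality is strict if $m\le L-2$. For $c=1$ we have $g(C)=g(\emptyset)-\alpha$, so equality holds in~\eqref{eq:claim} exactly when $\Gamma$ is a double clique.

Next let $c>L$, and put $s=\nu-c$, so that $1\le s<m$. By~\eqref{eq:order} and~\eqref{eq:rho},
\[
g(C)\le T(s)<sT(m)/m\le s\rho.
\]

Finally, sum~\eqref{eq:claim} over the parts, using $\sum_{C\in\cP}(\nu-|C|)=(|\cP|-1)\nu$. This gives $v(\cF,\cP)\le\nu\rho$, with the stated cases of equality.
\end{proof}

\begin{lemma}\label{lem:ends}
$F(m)<\max\{F(0),F(M)\}$ for $0<m<M$.
\end{lemma}
\begin{proof}
Treat $m$ as a real variable, and put $x=L+m$ and $a(m)=\beta+\beta^{L-m}-2\beta^L$. Then $a'$ and $a''$ are positive, and
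\[
(x-1)^2F'(m)=x(x-1)a'(m)-a(m).
\]
The right-hand side has derivative $2(x-1)a'+x(x-1)a''>0$. So $F'$ vanishes at most once, and can change sign only from negative to positive.
\end{proof}

Double cliques occur for $m=0$, with $\cF=\{G\}$, and for $m=M$, with $\cF=\{[N]\setminus A,[N]\setminus B\}$, where $A$ and $B$ are disjoint sets of size $M$. Together with~\eqref{eq:lln} and Lemmas~\ref{lem:part} and~\ref{lem:ends}, this proves the limit in the theorem.

If $N\ge2M+2$, then $M\le L-2$. By the same lemmas, every pair $(\cF,\cP)$ that maximizes $v$ has $m\in\{0,M\}$, a double clique as its graph, and the partition into singletons. There are finitely many pairs. So by~\eqref{eq:lln}, with probability approaching $1$, the maximum of $V$ is attained at a pair of this form.

For $m=0$ no packet is split, and the largest such $V$ is $R_1$. For $m=M$, the $K_{A,B}$ packets counted in the definition of $R_2$ are each split in two, and no other packet is split. Client $i$ then misses $|X\setminus X_i|+K_{A,B}$ packets, and the largest such $V$ is $R_2$. Hence $R^*=\max\{R_1,R_2\}$.\hfill$\square$

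\end{document}
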